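\documentclass[10pt,tightenlines,twocolumn,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal Parallel In-situ Hamiltonian Learning through Matrix Roots: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Calibrating an Ising-type quantum simulator requires measuring its couplings while all of them act. Liu, Wu and Niu showed that $O(n)$ experiment rounds suffice for $n$ fully connected atoms. With $N$ shots of depth-$d$ circuits, their variance is $O(1/(Nd^4))$ and saturates a Cram\'er--Rao bound. Their proof rests on the Fourier analysis of quantum signal processing and on separate approximate evaluations of a covariance matrix and a Fisher matrix. In this work, we give a short, self-contained proof that needs none of these. Two measured probabilities determine the $d$th power of a $2\times2$ unitary, so a root and a logarithm return the Hamiltonian exactly. Differentiating the same maps gives the $d^{-4}$ law, and one Fisher scoring step attains the exact Cram\'er--Rao bound as $N\to\infty$. With orthogonal sign patterns on the undriven atoms, the variance bound also loses its factor of $n$.
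\end{abstract}

\maketitle

\section{Introduction}

An array of $n$ Rydberg atoms has $n(n-1)/2$ pairwise couplings, and they cannot simply be turned off. One would therefore like to learn them in situ, and many at a time. Repeating an unknown evolution amplifies its parameters~\cite{kimmel}. The many-body method of Huang, Tong, Fang and Su~\cite{huang} exploits this, but it first decouples the system into small pieces.

Liu, Wu and Niu~\cite{lwn} avoid decoupling. Driving a single atom splits the dynamics into two-dimensional blocks, and they run quantum signal-processing phase estimation (QSPE), due to Dong, Gross and Niu~\cite{dgn}, on many blocks at once. Their main result, Theorems II.5 and II.6 of Ref.~\cite{lwn}, is that $O(n)$ rounds learn every coupling with variance $O(1/(Nd^4))$, and that this variance saturates the Cram\'er--Rao bound. The proof imports estimates on the Fourier coefficients of the signal from Ref.~\cite{dgn}. It then bounds the covariances of the noisy coefficients, linearizes their phases, and evaluates the variance of a weighted regression. Finally, it approximates and inverts a Fisher matrix and compares the two answers. We know of no other proof. Later work treats different settings, including static control fields~\cite{brahmachari}, control-free learning without an ansatz~\cite{zhou}, and designed signals for phase estimation~\cite{jia}.

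In this work, we prove the result from three observations.
\begin{enumerate}
\item In each block, one of the scanned control phases is nearly resonant. At that phase the signal can be inverted in closed form.
\item The signal is a composition of three maps, which stretch tangent vectors by at least constant multiples of $T$, $d$ and $d|a|T$. Here $T$ is the cycle time and $a$ is the drive. The squared product is the $d^4$ law.
\item One scoring step makes the covariance asymptotically equal to the inverse Fisher matrix. Neither matrix then has to be evaluated.
\end{enumerate}
Table~\ref{tab} compares the two arguments.

The ingredients have known sources. The circuits and the complex signal $h$ come from Ref.~\cite{dgn}, and the parallel use of blocks from Ref.~\cite{lwn}. Resonance is the phase-matching condition of periodic calibration~\cite{arute}, and Ref.~\cite{dgn} already notes that the information about the swap angle peaks there. The scoring step is Le Cam's one-step estimator~\cite{lecam,vdv}, whose short proof we include. Orthogonal sign patterns are the classical weighing designs~\cite{hotelling}. Our contribution is the exact inversion together with its derivative bound, which replace the Fourier analysis.

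Section~\ref{sec:problem} fixes the model and Sec.~\ref{sec:main} states the theorems. Sections~\ref{sec:methods} and~\ref{sec:opt} contain the whole proof. Section~\ref{sec:deploy} treats variants of the experiment.

\begin{table*}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Rounds & Variance ($T=1$) & Signal analysis & Cram\'er--Rao bound\\
\hline
Ref.~\cite{lwn}, parallel & $O(n)$ & $O(n/(Nd^4a_i^2))$ & Fourier, small angle & leading terms compared\\
\hline
Ref.~\cite{lwn}, sequential & $O(n^2)$ & $O(1/(Nd^4a_i^2))$ & Fourier, small angle & leading terms compared\\
\hline
This work & $n$ & $O(1/(Nd^4a_i^2))$ & exact inversion & exact matrix attained\\
\hline
\end{tabular}
\caption{Comparison with Ref.~\cite{lwn}. All entries refer to the large-sample limit.}
\label{tab}
\end{table*}

\section{Results}

\subsection{Problem definition}\label{sec:problem}

Let $n\ge2$. For $i=1,\dots,n$, we can evolve the system under
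\begin{equation}\label{eq:H}
H_i=a_iX_i+\sum_{j<k}c_{jk}Z_jZ_k .
\end{equation}
We write $c_{kj}=c_{jk}$. The vector $\lambda$ collects the couplings $c_{jk}$ and the drives $a_i$, all of which are unknown. The atoms other than $i$ are called spectators. We count experiments as in Ref.~\cite{lwn}.

\begin{definition}[Experiment round]
Fix a depth $d\ge2$, a cycle time $T$, and the grid
\[
\Omega=\{\ell\pi/(2d-1):\ell=0,\dots,2d-2\}.
\]
Round $i$ consists of two circuits for each $\omega\in\Omega$. Atom $i$ starts in $(\ket0+\ket1)/\sqrt2$ in the first and in $(\ket0+\ii\ket1)/\sqrt2$ in the second. The spectators start in a fixed state. We apply $(e^{-\ii\omega Z_i}e^{-\ii TH_i})^d$ and measure every atom in the computational basis. Each circuit is run $N$ times, independently.
\end{definition}

The spectator operators $Z_j$ commute with the circuit. Fixing their eigenvalues $z_j=\pm1$ therefore selects an invariant two-dimensional \emph{block}. Up to a scalar, which affects no outcome probability, $H_i$ acts on it as
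\begin{equation}\label{eq:block}
aX+bZ,\qquad a=a_i,\quad b=\sum_{j\ne i}c_{ij}z_j .
\end{equation}
We assume that every block used satisfies
\begin{equation}\label{eq:regime}
0<d|a|T\le\tfrac14,\qquad \rho:=T\sqrt{a^2+b^2}\le1 .
\end{equation}
These are explicit forms of the two assumptions in Sec.~II\,D of Ref.~\cite{lwn}, which amount to $d|a|T\ll1$ and $\rho\ll1$. As there, a small enough $T$ ensures them. The accumulated phase $d|b|T$ may be large.

\subsection{Main Results}\label{sec:main}

Both theorems assume Eq.~\eqref{eq:regime} and use the spectator states of Definition~\ref{def:walsh}.

\begin{theorem}[Linear number of rounds]\label{thm:rounds}
From $n$ rounds one can compute, in closed form, an estimate $\tilde\lambda$ of all couplings and drives. It is exact when the observed frequencies equal the outcome probabilities, and it converges to $\lambda$ almost surely as $N\to\infty$.
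\end{theorem}

Let $NF$ be the Fisher information matrix of all the outcomes of these rounds. The Cram\'er--Rao lower bound on the covariance of an unbiased estimator is then $F^{-1}/N$. We write $(F^{-1})_{ij,ij}$ for the diagonal entry belonging to $c_{ij}$.

\begin{theorem}[Optimal precision]\label{thm:precision}
The matrix $F$ is invertible, and
\begin{equation}\label{eq:crb}
(F^{-1})_{ij,ij}\le\frac{16}{9\,d^4T^4(a_i^2+a_j^2)} .
\end{equation}
The same data yield an explicit estimator $\hat\lambda$ which, as $N\to\infty$ with everything else fixed, has bias $O(1/N)$ and
\begin{equation}\label{eq:sat}
\Cov(\hat\lambda)=F^{-1}/N+O(N^{-3/2}).
\end{equation}
Thus all the $\hat c_{ij}$ saturate the Cram\'er--Rao bound simultaneously, and for all sufficiently large $N$,
\begin{equation}\label{eq:var}
\Var(\hat c_{ij})\le\frac{2}{Nd^4T^4(a_i^2+a_j^2)} .
\end{equation}
\end{theorem}

The variance and saturation statements of Ref.~\cite{lwn} are also large-sample statements. The Supplementary Material adds an explicit shot count for $\tilde\lambda$ and a lower bound matching Eq.~\eqref{eq:crb}. The theorems depend on neither.

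Our circuits differ from those of Ref.~\cite{lwn} only in the spectator state, and that choice only affects the dependence on $n$ (Sec.~\ref{sec:deploy}). Our post-processing is different, and exact saturation requires a change. The Fisher matrix in Supplementary Sec.~VI of Ref.~\cite{lwn} treats the phase of the drive as a further unknown, whereas that phase is zero in Eq.~\eqref{eq:H}. Deleting its row and column lowers the bound found there by the factor $(4d^2-1)/(d^2-1)$. Equation~\eqref{eq:sat} concerns the model~\eqref{eq:H} itself.

\subsection{Methods}\label{sec:methods}

\subsubsection{Two-atom Case}

For two atoms, one block contains the whole problem. We study a general block~\eqref{eq:block}. Let $\vec P=(X,Y,Z)$ and $\sinc x=(\sin x)/x$, which decreases on $[0,\pi]$. Recall that a matrix in $SU(2)$ is determined by its first row.

The first row of $U=e^{-\ii T(aX+bZ)}$ has the form $(e^{-\ii\zeta}\cos\theta,\,-\ii s)$, where
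\[
s=aT\sinc\rho,\qquad \theta=\arcsin|s| .
\]
Since $\rho\ge|a|T$, we have $0<\theta\le|a|T$. One cycle and the whole circuit are rotations about a common unit axis $\vec v$:
\begin{align*}
W&=e^{-\ii\omega Z}U=\cos\sigma-\ii\sin\sigma\;\vec v\cdot\vec P,\\
V&=W^d=\cos d\sigma-\ii\sin d\sigma\;\vec v\cdot\vec P .
\end{align*}
The first row of $W$ is $e^{-\ii\omega}$ times that of $U$, so
\begin{equation}\label{eq:sigma}
\cos\sigma=\cos\theta\cos(\omega+\zeta),\qquad 0<\sigma<\pi .
\end{equation}
Let $(\alpha,\beta)$ be the first row of $V$. Comparing the off-diagonal entries of $W$ and $V$ gives
\begin{equation}\label{eq:beta}
\beta=-\ii e^{-\ii\omega}sr,\qquad r=\frac{\sin d\sigma}{\sin\sigma}.
\end{equation}
Since $|r|\le d$, we have $|\beta|\le1/4$.

The two initial states give outcome $0$ with probabilities $|\alpha+\beta|^2/2$ and $|\alpha+\ii\beta|^2/2$. These equal
\begin{equation}\label{eq:h}
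\tfrac12+\re h\quad\text{and}\quad\tfrac12+\im h,\qquad h=\alpha\bar\beta .
\end{equation}
The modulus $|h|=|\beta|\sqrt{1-|\beta|^2}$ is at most $1/4$ and increases strictly with $|r|$. We first show that the largest signal occurs near resonance, where $\sigma_0:=\min(\sigma,\pi-\sigma)$ is small.

\begin{lemma}[Resonance]\label{lem:res}
Every $\omega\in\Omega$ that maximizes $|h|$ satisfies $|r|\ge0.74\,d$ and $d\sigma_0<\pi/2$.
\end{lemma}

\begin{proof}
For some grid point, the distance $\delta$ from $\omega+\zeta$ to $\pi\mathbb Z$ is at most $\pi/(4d-2)\le\pi/(3d)$. There
\[
\cos\sigma_0=\cos\theta\cos\delta\ge\cos(\theta+\delta),
\]
so $d\sigma_0\le1/4+\pi/3<1.3$ and $|r|\ge d\sinc(1.3)>0.74\,d$. At a maximizer $|r|$ is no smaller. Hence, at a maximizer,
\[
\sin\sigma_0\le\frac1{|r|}<\frac{\sqrt2}{d}\le\sin\frac{\pi}{2d}.
\]
The last step uses the concavity of the sine on $[0,\pi/4]$.
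\end{proof}

For $Q\in SU(2)$ with nonzero trace, let $L(Q)$ be the unique traceless Hermitian matrix $K$ with $\|K\|<\pi/2$ and $e^{-\ii K}=\pm Q$. This is the principal logarithm taken up to sign, and it is smooth in $Q$.

Throughout, every parameter estimate is clipped to $[-2/T,2/T]$, and is set to zero if its formula is undefined. This convention only serves to keep the estimators bounded.

\begin{algo}[Decoding one block]\label{alg:one}
The input is an estimate $\hat h(\omega)$ for each $\omega\in\Omega$.
\begin{enumerate}
\item Choose an $\omega$ maximizing $|\hat h(\omega)|$, and put $\hat h=\hat h(\omega)$.
\item Let $\hat V\in SU(2)$ have first row $(\hat\alpha,\hat\beta)$, where
\[
\hat\beta=-\ii e^{-\ii\omega}\sin\!\big(\tfrac12\arcsin 2|\hat h|\big),\quad
\hat\alpha=\hat h\big/\overline{\hat\beta}.
\]
\item Output the coefficients $\tilde a,\tilde b$ of $X$ and $Z$ in
\[
T^{-1}L\big(e^{\ii\omega Z}e^{-\ii L(\hat V)/d}\big).
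\]
\end{enumerate}
\end{algo}

\begin{lemma}[Inversion]\label{lem:inv}
Let $\epsilon=\max_{\omega\in\Omega}|\hat h(\omega)-h(\omega)|$. Algorithm~\ref{alg:one} returns $(a,b)$ when $\epsilon=0$, and $(a,b)+O(\epsilon)$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
For small $\epsilon$, step 1 selects one of the finitely many maximizers of $|h|$. Fix any one of them, and suppose first that $\hat h=h$. Equation~\eqref{eq:beta} fixes the phase of $\beta$ up to sign, and $|h|$ fixes its modulus. Thus $\hat\beta=\pm\beta$ and $\hat V=\pm V$. By Lemma~\ref{lem:res}, $\|dL(W)\|=d\sigma_0<\pi/2$, so $L(\hat V)=dL(W)$. Step 3 therefore computes $T^{-1}L(\pm U)$, which is $aX+bZ$ because $\rho<\pi/2$. Since $0<|h|<1/2$, steps 2 and 3 are smooth near $\hat h=h$. This gives the error bound.
\end{proof}

The next lemma is the source of the $d^4$ law.

\begin{lemma}[Amplification]\label{lem:amp}
Fix $\omega$, and let a dot denote the derivative in any direction $(\dot a,\dot b)$. Then
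\[
|\dot h|\ge|a|T^2r^2\sinc^2\!\rho\;\sqrt{\dot a^2+\dot b^2}.
\]
In particular, at a maximizer of $|h|$ on $\Omega$,
\begin{equation}\label{eq:amp}
|\dot h|\ge\tfrac38\,d^2|a|T^2\sqrt{\dot a^2+\dot b^2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $|\dot Q|$ for the Euclidean norm of the first row of $\dot Q$. If $Q=\cos t-\ii\sin t\;\vec w\cdot\vec P$ with $|\vec w|=1$, then
\begin{equation}\label{eq:metric}
|\dot Q|^2=\dot t^{\,2}+\sin^2t\;|\dot{\vec w}|^2 .
\end{equation}
We follow the three maps $(a,b)\mapsto W\mapsto V\mapsto h$.

First, apply Eq.~\eqref{eq:metric} to $U$, with $\rho\vec w=T(a,0,b)$:
\begin{align}
|\dot W|^2=|\dot U|^2&\ge\sinc^2\!\rho\;\big(\dot\rho^2+\rho^2|\dot{\vec w}|^2\big)\notag\\
&=T^2\sinc^2\!\rho\;(\dot a^2+\dot b^2).\label{eq:one}
\end{align}
Second, apply it to $V$ and $W$, and use $|r|\le d$:
\begin{equation}\label{eq:two}
|\dot V|^2=d^2\dot\sigma^2+r^2\sin^2\!\sigma\,|\dot{\vec v}|^2\ge r^2|\dot W|^2 .
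\end{equation}
Third, write $(\alpha,\beta)=(e^{\ii\phi}\cos\gamma,-\ii e^{-\ii\omega}\sin\gamma)$ with $\gamma=\arcsin(sr)$. Then $h=\ii e^{\ii(\omega+\phi)}\sin\gamma\cos\gamma$ and $|\dot V|^2=\dot\gamma^2+\cos^2\!\gamma\,\dot\phi^2$. Whenever $|\sin\gamma|\le1/2$ we have $\cos2\gamma\ge|\sin\gamma|$, so
\begin{align}
|\dot h|^2&=\cos^2(2\gamma)\,\dot\gamma^2+\sin^2\!\gamma\cos^2\!\gamma\,\dot\phi^2\notag\\
&\ge|\beta|^2|\dot V|^2 .\label{eq:three}
\end{align}
Chain Eqs.~\eqref{eq:one}--\eqref{eq:three} and insert $|\beta|=|a|T|r|\sinc\rho$. For Eq.~\eqref{eq:amp}, use Lemma~\ref{lem:res} and $(0.74\sin1)^2>3/8$.
\end{proof}

\subsubsection{Multi-atom Case}

It remains to choose blocks whose fields $b$ determine the couplings.

\begin{definition}[Spectator state]\label{def:walsh}
Let $m=\lceil\log_2n\rceil$ and $M=2^m<2n$. Give the spectators distinct nonzero labels $y_j\in\mathbb F_2^m$ that include the $m$ unit vectors. This is possible because $m\le n-1\le M-1$. Prepare
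\[
\frac1{\sqrt M}\sum_{u\in\mathbb F_2^m}\ \bigotimes_{j\ne i}\ket{u\cdot y_j}.
\]
\end{definition}

This state populates $M$ distinct blocks, with signs $z_j(u)=(-1)^{u\cdot y_j}$ and fields $b_{i,u}=\sum_{j\ne i}c_{ij}z_j(u)$. The labels are distinct, so $M^{-1}\sum_uz_j(u)z_k(u)=\delta_{jk}$. Therefore
\begin{equation}\label{eq:walsh}
c_{ij}=\frac1M\sum_uz_j(u)b_{i,u},\quad
\frac1M\sum_u\dot b_{i,u}^{\,2}=\sum_{j\ne i}\dot c_{ij}^{\,2},
\end{equation}
where dots now denote the derivative in any direction $\dot\lambda$.

Each shot reveals $u$ and the bit of atom $i$. Let $h_{i,u}(\omega)$ be the signal of block $u$. By Eq.~\eqref{eq:h}, the outcome probabilities of a circuit are
\begin{equation}\label{eq:prob}
p(u,0)=\frac{\frac12+x}{M},\qquad p(u,1)=\frac{\frac12-x}{M},
\end{equation}
where $x$ is $\re h_{i,u}(\omega)$ or $\im h_{i,u}(\omega)$, according to the initial state. They are all positive. Let the vector $p=p(\lambda)$ list these probabilities for all circuits of all rounds, and let $q$ list the observed frequencies.

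\begin{algo}[Parallel learning]\label{alg:all}
For $i=1,\dots,n$:
\begin{enumerate}
\item Run round $i$. Estimate each $x$ in Eq.~\eqref{eq:prob} by $\frac M2[q(u,0)-q(u,1)]$, which gives $\hat h_{i,u}(\omega)$.
\item Apply Algorithm~\ref{alg:one} to each $u$, obtaining $(\tilde a_{i,u},\tilde b_{i,u})$.
\item Output $\tilde a_i=\tilde a_{i,0}$ and, for $j>i$,
\[
\tilde c_{ij}=\frac1M\sum_uz_j(u)\tilde b_{i,u}.
\]
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
By Lemma~\ref{lem:inv} and Eq.~\eqref{eq:walsh}, the output is exact at $q=p$, and
\begin{equation}\label{eq:pilot}
\tilde\lambda=\lambda+O(\|q-p\|)\qquad\text{as }q\to p .
\end{equation}
The law of large numbers gives $q\to p$ almost surely.
\end{proof}

\subsection{Optimality discussion}\label{sec:opt}

Let $J=\partial p/\partial\lambda$ and $D=\operatorname{diag}(p)$, so that $F=J^{\top}D^{-1}J$.

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
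\emph{The information bound.} The two outcomes in Eq.~\eqref{eq:prob} contribute $\dot x^2/[M(\frac14-x^2)]\ge4\dot x^2/M$ to $\dot\lambda^{\top}F\dot\lambda=\sum\dot p^2/p$. Keep one maximizing phase for each block, and apply Eqs.~\eqref{eq:amp} and~\eqref{eq:walsh}:
\begin{align}
\dot\lambda^{\top}F\dot\lambda
&\ge\frac4M\sum_{i,u,\omega}|\dot h_{i,u}(\omega)|^2\notag\\
&\ge\frac9{16}d^4T^4\sum_ia_i^2\Big(\dot a_i^2+\frac1M\sum_u\dot b_{i,u}^{\,2}\Big)\label{eq:fisher}\\
&=\frac9{16}d^4T^4\Big(\sum_ia_i^2\dot a_i^2+\sum_{i<j}(a_i^2+a_j^2)\dot c_{ij}^{\,2}\Big).\notag
\end{align}
So $F$ dominates a positive definite diagonal matrix. Inversion reverses the order of positive definite matrices, which proves Eq.~\eqref{eq:crb}.

\emph{The scoring step.} Put $G=F^{-1}J^{\top}D^{-1}$. It is smooth near the true parameter, and $GJ=I$. Following Le Cam~\cite{lecam}, define
\begin{equation}
\hat\lambda=\tilde\lambda+G(\tilde\lambda)\big[q-p(\tilde\lambda)\big].
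\end{equation}
Let $e=q-p$. For small $e$, Eq.~\eqref{eq:pilot} gives
\begin{align*}
G(\tilde\lambda)&=G+O(\|e\|),\\
q-p(\tilde\lambda)&=e-J(\tilde\lambda-\lambda)+O(\|e\|^2).
\end{align*}
Clipping is inactive here, since Eqs.~\eqref{eq:regime} and~\eqref{eq:walsh} bound each coordinate of $\lambda$ by $1/T$. Because $GJ=I$, the error of $\tilde\lambda$ cancels:
\begin{equation}\label{eq:lin}
\hat\lambda-\lambda=Ge+O(\|e\|^2).
\end{equation}
Both $\hat\lambda$ and $e$ are bounded, so Eq.~\eqref{eq:lin} holds for all $e$, with a larger constant that does not depend on $N$.

The probabilities of each circuit sum to one, so $J^{\top}D^{-1}p=0$. Hence $NJ^{\top}D^{-1}e$ is the sum of $\nabla\log p(\text{outcome})$ over all shots. These terms are independent, have mean zero, and have total covariance $NF$. Thus $Ge$ has mean zero and covariance $F^{-1}/N$.

Each entry of $e$ is an average of $N$ independent, bounded, centered variables, so $\E\|e\|^4=O(N^{-2})$. Equation~\eqref{eq:lin} and the Cauchy--Schwarz inequality now give the bias $O(1/N)$ and Eq.~\eqref{eq:sat}. Equation~\eqref{eq:var} follows because $16/9<2$.
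\end{proof}

\section{Experiment deployment}\label{sec:deploy}

The same proof covers the following versions of the experiment.

\paragraph{Product states.}
The state of Definition~\ref{def:walsh} needs only Hadamard and CNOT gates. One may instead draw $u$ uniformly for each shot and prepare the corresponding product state. Equation~\eqref{eq:prob} is unchanged.

\paragraph{At most one excited spectator.}
The blocks of Ref.~\cite{lwn} are drawn from the all-zero configuration and the single flips. Use these $n$ configurations with equal weights, so that $M=n$, and call their fields $b_0$ and $b_j$. Then Eq.~\eqref{eq:walsh} is replaced by
\[
c_{ij}=\frac{b_0-b_j}{2},\qquad \frac{\dot b_0^2+\dot b_j^2}{n}\ge\frac2n\,\dot c_{ij}^{\,2}.
\]
Equation~\eqref{eq:fisher} still shows that $F$ is positive definite, and $(F^{-1})_{ij,ij}$ is the maximum of $\dot c_{ij}^{\,2}/(\dot\lambda^{\top}F\dot\lambda)$. Both theorems therefore hold with the right-hand sides of Eqs.~\eqref{eq:crb} and~\eqref{eq:var} multiplied by $n/2$. This recovers the first row of Table~\ref{tab}.

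\paragraph{One block at a time.}
The analog algorithm of Ref.~\cite{lwn} gives each block its own round, and its analysis takes the $Z$ rotation on that block to be exact. Under the same assumption, the factors of $M$ disappear from Eq.~\eqref{eq:prob}, from the estimate of $x$, and from Eq.~\eqref{eq:fisher}. The multiplier $n/2$ above becomes $1/2$, at the cost of $n^2$ rounds. This recovers the second row.

\paragraph{No intermediate gates.}
Suppose that $d\rho\le1.3$ in every block. At $\omega=0$ we have $\sigma=\rho$, so the conclusions of Lemma~\ref{lem:res} already hold there. Both theorems then hold with $\Omega=\{0\}$, using $2n$ circuits of uninterrupted evolution.

\section{Conclusion}

The round count, the $d^{-4}$ variance and the Cram\'er--Rao saturation all follow from inverting a $2\times2$ unitary at one resonant phase. One factor of $d$ in the sensitivity comes from taking the $d$th power. The other comes from the off-diagonal entry, of size $d|a|T$, against which the phase is read.

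We have treated sampling noise only, as do the two main theorems of Ref.~\cite{lwn}. That paper also discusses robustness and total evolution time, and we make no claim about either. In particular, it remains open how the estimator given here behaves under decoherence, drift, or an unknown phase of the drive.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

The two results below are additions to the main theorems and are not used in their proof. Both assume Eq.~\eqref{eq:regime} and the states of Definition~\ref{def:walsh}.

\section{Matching lower bound}

\begin{proposition}
We have $(F^{-1})_{ij,ij}\ge1/[512\,d^4T^4(a_i^2+a_j^2)]$. Thus Eq.~\eqref{eq:crb} is sharp up to an absolute constant.
\end{proposition}

\begin{proof}
Vary $c_{ij}$ alone, at unit speed. Only rounds $i$ and $j$ are affected, and their blocks have $\dot a=0$ and $|\dot b|=1$. Equations~\eqref{eq:metric} and~\eqref{eq:two} give $|\dot\sigma|\le|\dot W|\le T$ and $|\dot\alpha|\le|\dot V|\le dT$. Also $|s|\le|a|T$ and $|\dot s|\le|a|T^2$.

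Put $\mu=\min(d,1/\sin\sigma)$, so that $|r|\le\mu$. The identities
\[
r=\sum_{k=0}^{d-1}\cos[(d-1-2k)\sigma],\qquad
\partial_\sigma r=\frac{d\cos d\sigma-r\cos\sigma}{\sin\sigma}
\]
give $|\partial_\sigma r|\le\min(d^2,2d/\sin\sigma)\le2d\mu$. Therefore
\[
|\dot h|\le|\dot\alpha||\beta|+|\dot\beta|\le(3d+1)|a|T^2\mu\le4d|a|T^2\mu .
\]
By Eq.~\eqref{eq:sigma}, $\sin\sigma\ge|\sin(\omega+\zeta)|$. Let $\Delta=\pi/(2d-1)$. For each $k\ge0$, at most two grid points have $\operatorname{dist}(\omega+\zeta,\pi\mathbb Z)\in[k\Delta,(k+1)\Delta)$. For $k\ge1$ these points satisfy $\mu\le d/k$. Hence $\sum_\omega\mu^2\le2d^2(1+\pi^2/6)<6d^2$. Since $\frac14-x^2\ge\frac3{16}$ in Eq.~\eqref{eq:prob},
\[
F_{ij,ij}\le\tfrac{16}{3}\cdot16d^2T^4\cdot6d^2\,(a_i^2+a_j^2)=512\,d^4T^4(a_i^2+a_j^2).
\]
Finally, $(F^{-1})_{ij,ij}\ge1/F_{ij,ij}$ because $F$ is positive definite.
\end{proof}

\section{Finite number of shots}

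Supplementary Sec.~V of Ref.~\cite{lwn} assumes a high signal-to-noise ratio, which in our notation reads $N\gg nd/(da_iT)^2$. The closed-form estimator reaches the parallel variance bound of that paper under a weaker condition.

\begin{proposition}
There is an absolute constant $C$ such that, if $i<j$ and $N\ge Cn\log d/(da_iT)^2$, then Algorithm~\ref{alg:all} satisfies
\[
\E(\tilde c_{ij}-c_{ij})^2\le\frac{Cn}{Nd^4T^4a_i^2}.
\]
\end{proposition}

\begin{proof}
All implied constants in this proof are absolute. Fix a block of round $i$. Put $A=|a_i|T$ and $S=Nd^2A^2/M$, and let $\eta>0$ be a small absolute constant. The real and imaginary parts of $\hat h(\omega)$ are unbiased averages of $N$ independent variables, each bounded by $M/2$ and with second moment $M/4$. So $\E|\hat h(\omega)-h(\omega)|^2\le M/(2N)$. By Bernstein's inequality and a union bound, the event
\[
\mathcal E=\Big\{\max_{\omega\in\Omega}|\hat h(\omega)-h(\omega)|\le\eta dA\Big\}
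\]
fails with probability at most $8de^{-\kappa S}$, where $\kappa>0$ depends only on $\eta$.

As a function of $|r|$, the modulus $|h|$ has slope at least $A/2$. On $\mathcal E$, the selected phase therefore has $|r|\ge(0.74-4\eta)d\ge0.73\,d$. Call a phase good if $|r|\ge0.73\,d$. At a good phase, $\sin\sigma_0\le1/(0.73\,d)<\sin(\pi/4)$, so concavity gives
\[
d\sigma_0\le\frac{\pi}{2\sqrt2\cdot0.73}<1.53<\frac\pi2 .
\]
Since $\operatorname{dist}(\omega+\zeta,\pi\mathbb Z)\le\sigma_0<\pi/(2d-1)$, at most two phases are good.

At a good phase, $dA/2\le|h|\le1/4$. On the disc $|\hat h-h|\le\eta dA$ we therefore have $dA/4\le|\hat\beta|\le1/2$, and Eq.~\eqref{eq:three} shows that $\hat h\mapsto\hat V$ is $4/(dA)$-Lipschitz. In particular, $\hat V$ stays within $4\eta$ of $\pm V$. For small $\eta$, both uses of $L$ in Algorithm~\ref{alg:one} are then at angles bounded away from $\pi/2$, where $L$ has bounded derivative. The root divides the error by $d$. So, on $\mathcal E$, we have $|\tilde b-b|=O(|\hat h-h|/(d^2AT))$ at one of the good phases. Off $\mathcal E$, clipping gives $|\tilde b-b|\le3/T$. Hence
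\[
\E(\tilde b-b)^2=O\!\left(\frac{1}{Sd^2T^2}+\frac{de^{-\kappa S}}{T^2}\right).
\]
Once $S$ exceeds a large enough multiple of $\log d$, the right-hand side is $O(1/(Sd^2T^2))=O(M/(Nd^4T^4a_i^2))$. The error $\tilde c_{ij}-c_{ij}$ is an average of block errors with signs, so by convexity it obeys the same bound. The claim follows from $M<2n$.
\end{proof}

\end{document}
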